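\documentclass[runningheads]{llncs}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Price of Transitivity in Learning to Rank:\\ Comparators, Scores and One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Transitivity in Learning to Rank}
\institute{}
\maketitle

\begin{abstract}
We determine when a transitive pairwise ranker can be replaced by a scoring function of comparable size, as used in RankNet and the DirectRanker. On discrete feature spaces we show that one-way functions exist if and only if there are ranking tasks which a small transitive network solves perfectly, while every scoring function of polynomial size produces an almost uniformly random ranking. Under the same assumption, a similar loss affects every efficient learner that guarantees transitivity, whatever its architecture. On convex polytopes the answer is reversed: every transitive ReLU network can be replaced by a DirectRanker of polynomial size, up to exponentially small margins. Removing the margin altogether can require exponential size, even for a single feature.
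\end{abstract}

\section{Introduction}
Learning to rank is the problem of ordering documents by their relevance to a query. A pairwise model does this with a function $r(x,y)$ whose sign tells which of two documents is better. For the answers to fit together into a ranking, they have to be transitive. The usual way to ensure this is to compute a score $g(x)$ for each document separately and to compare scores. K\"oppel et al.\ \cite{koeppel} isolated this principle in the DirectRanker, a generalization of RankNet \cite{ranknet}. They proved that it always yields an order, and gave conditions under which it can represent a given order, first on discrete and then on convex feature spaces. They also pointed out that the required $g$ may be arbitrarily complex.

This leaves open what the guarantee costs. An order that is hard to compute is of course hard to score. But suppose that a small network, which sees both documents at once, already computes a perfectly transitive order. Is there a small score for that order? If so, the DirectRanker is essentially the only way to be transitive. If not, the limitation also affects listwise methods such as ListNet \cite{listnet} and LambdaMART \cite{lambdamart}, since they too sort by a score. We answer the question for both kinds of feature spaces. Our contributions are:

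\begin{enumerate}[itemsep=2pt]
\item Assuming one-way functions, we construct a small network that totally orders the whole Boolean cube, and a distribution of queries on which every score of polynomial size ranks almost exactly like a random shuffle. NDCG, MAP and all other ranking metrics are then at chance level. The assumption is necessary: without one-way functions, scores are almost perfect on every task, for infinitely many input sizes (Theorem~\ref{thm:main}).
\item Changing the architecture does not help. Assuming one-way functions, there is a distribution of tasks on which every efficient learner that always returns a transitive model stays at chance level, even if it is given the target network (Theorem~\ref{thm:learner}).
\item On a convex polytope, every transitive ReLU network can be replaced by a DirectRanker that agrees with it on all pairs with $|r(x,y)|\ge\varepsilon$. Its size is polynomial in the original size and in $\log(1/\varepsilon)$, with no exponential dependence on the number of features (Theorem~\ref{thm:convex}).
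\item Exact agreement on all real inputs can require exponential size, already on an interval (Theorem~\ref{thm:exact}). The last two results are unconditional.
\end{enumerate}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Discrete feature spaces are treated in Section~\ref{sec:discrete} and convex ones in Section~\ref{sec:convex}. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Related Work}\label{sec:related}
Ranking methods are commonly classified by the number of documents that enter the loss. Recent theory on pointwise and pairwise losses follows this division and keeps a scalar predictor in both cases \cite{lee}. We are concerned with the number of documents that enter the \emph{model}. Models that read two documents jointly go back at least to \cite{cohen}. They are known to express more than scores when preferences are cyclic \cite{gpm}, and scores can also be suboptimal under fairness objectives \cite{singh}. In our setting a perfect score always exists, and only its size is in question. Classical utility theory \cite{debreu,wold} and the representation theorems of \cite{koeppel} give no bound on this size. The analogous question for equivalence relations, whether an efficient test implies an efficient complete invariant, is studied in \cite{fortnow}.

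The closest work is in cryptography. Order-preserving encryption, whose ciphertexts are compared as numbers, cannot be both efficient and ideally secure \cite{boldyreva}. Order-revealing encryption \cite{boneh} allows an arbitrary comparison procedure and can be built from symmetric primitives for small domains \cite{lewi}. Bun and Zhandry \cite{bunzhandry} use non-interactive zero-knowledge proofs to make comparisons consistent on all ciphertexts for an honestly generated key, and derive hardness results for private learning. The contrast between the two kinds of encryption is the starting point of our construction, but two obstacles remain. First, a score may have any fixed key built into its weights. The key must therefore vary with the query, and the order must stay transitive even on malformed queries. We achieve this from one-way functions alone, with a device adapted from the valuations of Hodkinson and Otto \cite{hodkinson} in finite model theory. Second, we have to exclude scores that are only slightly better than chance, and these are far from order-preserving.

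For the second obstacle we prove a finite, computational relative of Ryll-Nardzewski's theorem that spreadable sequences are exchangeable \cite{ryll}. Increasing sequences of integers can be almost spreadable if their range has tower size \cite[Theorem 10]{jakobsen}, so the length of the scores has to enter the bound. Our proof combines the dyadic argument of Rademacher and Menshov with a reduction of the range through common prefixes, an idea also used in \cite{bnsv}. On convex spaces we start from Wold's idea of measuring utility along a line \cite{wold}. Our orders need not be monotone along that line, and the measurement has to be carried out by a small continuous network.

\section{Comparators and Scorers}\label{sec:model}
Following the axioms of \cite{koeppel}, we call $r:\F\times\F\to\mathbb R$ a \emph{comparator} on the feature space $\F$ if for all $x,y,z\in\F$:
\begin{enumerate}[label=(\Roman*),leftmargin=3em]
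\item $r(x,x)=0$,
\item $r(x,y)=-r(y,x)$,
\item $r(x,y)\ge0$ and $r(y,z)\ge0$ imply $r(x,z)\ge0$.
\end{enumerate}
We write $x\succeq y$ if $r(x,y)\ge0$, and $x\succ y$ if $r(x,y)>0$. A \emph{scorer} is a function $g:\F\to\mathbb R$. It \emph{represents} the order on a set if $g(x)\ge g(y)\Leftrightarrow x\succeq y$ there. A DirectRanker is a comparator $\tau(g(x)-g(y))$ with $\tau$ odd and sign conserving, so DirectRankers and scorers define the same orders.

A \emph{network} is a feed-forward ReLU network with rational parameters and an affine output. Connections may skip layers. Its \emph{size} $B$ is the number of bits in its description, with numerators and denominators written in binary. Let $Q\le2^B$ be the product of all denominators. Once the set of active units is fixed, each unit computes an affine function whose coefficients are sums, over paths, of products of distinct parameters. Consequently,
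\begin{equation}\label{eq:bits}
\text{for every such coefficient $c$,}\qquad Qc\in\mathbb Z\quad\text{and}\quad |Qc|\le\prod(|\text{numerator}|+\text{denominator})\le2^B .
\end{equation}
On Boolean inputs, networks and Boolean circuits therefore simulate each other with polynomial overhead. There we regard a scorer as a circuit that outputs a nonnegative integer in binary. This includes ensembles of decision trees.

In Section~\ref{sec:discrete} all objects are sequences indexed by a parameter $n$, and \emph{small} means of size polynomial in $n$. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. Two random strings are \emph{indistinguishable} if every small circuit accepts them with negligibly different probabilities. \emph{Distance} between distributions means total variation distance. We write $[N]=\{1,\dots,N\}$, and $y_S$ for the subsequence of $(y_s)$ with indices in $S$, in increasing order.

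\begin{definition}
A \emph{ranking task} consists of a small network that is a comparator on all of $\{0,1\}^d$, and a small circuit that samples a query $q$ with a list of feature vectors $x_1,\dots,x_k\in\{0,1\}^d$. Each $x_j$ has $q$ as a prefix, and the $x_j$ are independent conditionally on $q$.
\end{definition}
Thus a scorer sees the entire query, and documents are retrieved independently once the query is given. The \emph{ranking} produced by a model is the permutation of $[k]$ that sorts the list, with ties broken uniformly at random.

A \emph{one-way function} is a small circuit $f$ such that every small circuit, given $f(u)$ for uniform $u$, finds a preimage with negligible probability. We use two standard results. Their proofs are black-box reductions and apply to circuits.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item If one-way functions exist, there is a small $G:\{0,1\}^\ell\to\{0,1\}^{3\ell}$, $\ell\ge n$, whose output on a uniform seed is indistinguishable from uniform \cite{hill}.
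\item If they do not exist, then for every small $f$ and every polynomial $p$ there is a small randomized circuit $V$ such that $(u,f(u))$ and $(V(f(u)),f(u))$ have distance at most $1/p(n)$ for infinitely many $n$ \cite{il}.
\end{enumerate}

\section{Discrete Feature Spaces}\label{sec:discrete}
We first construct a sorted list in which any group of documents reveals its internal order, but nothing about its position in the list. We then show that the scores of such a list are in nearly random order.

\subsection{An Order That Hides Positions}
\begin{lemma}\label{lem:construction}
Suppose that one-way functions exist, and let $N$ be polynomially bounded. There is a ranking task with lists $y_1\prec\dots\prec y_N$ such that $y_S$ and $y_{S'}$ are indistinguishable for all $S,S'\subseteq[N]$ with $|S|=|S'|$. Its comparator has no ties between distinct vectors.
\end{lemma}
Since the sets may depend arbitrarily on $n$, one negligible bound holds for all $S,S'$ and all circuits of a given polynomial size.

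\begin{proof}
\emph{Boxes.} We use Naor's commitments \cite{naor}. Take $G$ from (F1) and fix $\sigma\in\{0,1\}^{3\ell}$ outside the at most $2^{2\ell}$ strings $G(u)\oplus G(u')$. The commitment to a bit $b$ with seed $u$ is $G(u)\oplus b\sigma$. A \emph{box} is a sequence of commitments to the bits of its content, and an \emph{opening} consists of the content and the seeds. By the choice of $\sigma$, no string can be opened to two different contents. With uniform seeds, boxes with different contents of equal length are indistinguishable.

\smallskip\noindent\emph{The comparator.} Documents carry names in $[N]$. For each ordered pair of distinct names there is a bit $a_{ij}$, called a \emph{share} of $i$. For $i<j$ we say that $i$ \emph{beats} $j$ if $a_{ij}\oplus a_{ji}=1$, and that $j$ beats $i$ otherwise.

A \emph{cyclic pattern} consists of three names, together with values for the six shares between them under which the names beat each other in a cycle. There are $16\binom N3$ cyclic patterns. One of the three names \emph{fits} the pattern if its own two shares have the prescribed values.

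A query consists of one box for each share and two boxes, called \emph{seats}, for each cyclic pattern. A seat holds an element of $\{0,\dots,N\}$. A feature vector consists of a query $q$, a name $i$, and one slot for each box. It is \emph{valid} if its slots contain
\begin{itemize}
\item openings of all shares of $i$, and
\item for each cyclic pattern that $i$ fits, an opening of one of its two seats to the content $i$.
\end{itemize}
Let $q$ be any string of the right length, and call $i$ \emph{present} if some valid vector has query $q$ and name $i$. The shares of present names are determined by $q$. If three present names beat each other in a cycle, they all fit the same cyclic pattern. Its two seats then open to three different names, which is impossible. Hence ``beats'' is a strict total order on the present names.

Now order the cube as follows. Invalid vectors come lowest, in lexicographic order. Valid vectors are ordered first lexicographically by query, then by ``beats'', and, if query and name coincide, lexicographically. This is a strict total order. Two valid vectors with the same query and different names display both shares needed to compare them, so a small network with values in $\{-1,0,1\}$ computes the order.

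\smallskip\noindent\emph{The sampler.} Choose a uniform ordering $i_1,\dots,i_N$ of the names. (We ignore the exponentially small error of doing so with fair coins.) Independently for each $s<t$, choose the two shares between $i_s$ and $i_t$ uniformly subject to $i_t$ beating $i_s$. At most two names fit any cyclic pattern. Assign them to its seats by a uniform injection, independently for each pattern, and put $0$ in unused seats. Form $q$ with independent uniform seeds. The vector $y_s$ has query $q$ and name $i_s$, opens the shares and seats of $i_s$, and has zeros in all other slots. It is valid, and $y_1\prec\dots\prec y_N$.

The query determines all contents, and with them the ordering of the names. Given $q$, the seeds are independent, each being uniform among those consistent with its commitment. No box is opened by two documents. Thus the $y_s$ are independent given $q$.

\smallskip\noindent\emph{Indistinguishability.} Define the \emph{disclosure} of $S$ as the sequence of names $i_S$, their shares, and the seats assigned to them. Its law depends only on $|S|$:
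\begin{itemize}
\item The names form a uniform sequence of distinct elements of $[N]$.
\item The two shares between two of these names are uniform subject to the later name beating the earlier one. A share directed at any other name is a uniform bit. All these choices are independent.
\item The disclosed shares determine which disclosed names fit which patterns. Their seats are given by independent uniform injections, since the restriction of a uniform injection is uniform.
\end{itemize}
Replace by $0$ the contents of all boxes not opened in $y_S$, one bit at a time. Their seeds are used nowhere else, so the result is indistinguishable from $y_S$. It is generated from the disclosure and fresh seeds alone, so its law depends only on $|S|$.\qed
\end{proof}

\subsection{Scores That Hide Positions}
Let $X_1,\dots,X_N$ be random, pairwise distinct $m$-bit strings, ordered as integers. We call the sequence \emph{$\nu$-spreadable} if, whenever $|S|=|S'|$, no circuit of size $(mN)^c$ distinguishes $X_S$ from $X_{S'}$ with advantage more than $\nu\le1$. Here $c$ is an absolute constant, large enough for the explicit tests in the next proof.

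The scorer is chosen after the task, so $m$ may be much larger than $N$. It is therefore essential that the following bound depends on $m$ only through its logarithm.

\begin{lemma}\label{lem:spread}
Let $k\ge2$ and $N=(k+1)h$, and divide $[N]$ into consecutive blocks $I_1,\dots,I_{k+1}$ of size $h$. Let $X$ be $\nu$-spreadable, and choose $s_j\in I_j$ uniformly, independently of each other and of $X$. Then the relative order of $X_{s_1},\dots,X_{s_k}$ has distance at most $2k^2\eta$ from a uniform permutation, where
\[
\eta=b\sqrt{2/h+4\nu},\qquad b=\lceil\log_2(hm+1)\rceil .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: short summaries look alike on all blocks.} Let $J\subseteq[N]$ be an interval and $A\subseteq[N]\setminus J$. For $s\in J$ let $Y_s=\varphi(X_A,X_s)$ be a $b$-bit integer, where $\varphi$ is one of the two efficiently computable functions specified below. For disjoint $I,I'\subseteq J$ of size $h$, let $\mu_I,\mu_{I'}$ be the empirical distributions of $Y$ on these sets, and put
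\[
\kappa(I,I')=\max_z\big|\mu_I([0,z))-\mu_{I'}([0,z))\big| .
\]
We claim that
\begin{equation}\label{eq:kappa}
\E\,\kappa(I,I')\le\eta .
\end{equation}
Fix $l\in[b]$. For all $s<t$ in $J$, the event that $Y_s$ and $Y_t$ agree in their first $l$ bits is one and the same test applied to $X_{A\cup\{s,t\}}$. Its probability is thus within $\nu$ of some $\alpha_l\in[0,1]$ that does not depend on $s,t$. Let $e_s=1/h$ on $I$ and $e_s=-1/h$ on $I'$, and set
\[
\Delta_l=\sum_{w\in\{0,1\}^l}\Big(\sum_{s\in I\cup I'}e_s\,\mathbf 1[Y_s\text{ begins with }w]\Big)^2 .
\]
Since $\sum e_s=0$, $\sum e_s^2=2/h$ and $\sum|e_s|=2$, expanding the square gives
\[
\E\Delta_l\le\sum_se_s^2+\alpha_l\sum_{s\ne t}e_se_t+4\nu=(1-\alpha_l)\frac2h+4\nu .
\]
A proper initial segment of the $b$-bit integers is a disjoint union of prefix classes, at most one for each length $l\in[b]$. Hence $\kappa(I,I')\le\sum_l\sqrt{\Delta_l}$, and Jensen's inequality yields \eqref{eq:kappa}.

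\smallskip\noindent\emph{Step 2: few pairs share an exceptionally long prefix.} Let $\lambda(s,t)<m$ be the length of the longest common prefix of $X_s$ and $X_t$. For $s<t\le kh$, let $E_{st}$ be the event that $\lambda(s,t)>\lambda(s,a)$ for all $a\in I_{k+1}$. Apply Step 1 with
\[
A=\{1\},\quad J=\{2,\dots,N\},\quad Y_t=\lambda(1,t),\quad I=\{2,\dots,h+1\},\quad I'=I_{k+1}.
\]
The fraction of $t\in I$ for which $Y_t$ exceeds all values on $I'$ is at most $\kappa(I,I')$. So $\Pr(E_{1t})\le\eta$ for some $t\in I$. By spreadability,
\begin{equation}\label{eq:prefix}
\Pr(E_{st})\le\eta+\nu\le2\eta\qquad\text{for all }s<t\le kh .
\end{equation}

\smallskip\noindent\emph{Step 3: shortening the scores.} Now take $A=I_{k+1}$ and $J=[kh]$. For each $a\in A$ and each prefix $w$ of $X_a$ with $0\le|w|<m$, form the $m$-bit \emph{cut point} $w10\cdots0$. Let $Y_s\le hm$ be the number of cut points that are at most $X_s$. Given $X_A$, this is a nondecreasing function of $X_s$.

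If $E_{st}$ fails, the longest common prefix $w$ of $X_s$ and $X_t$ is a prefix of some $X_a$. Exactly one of $X_s,X_t$ is smaller than $w10\cdots0$, and so $Y_s\ne Y_t$. Break ties among $Y_{s_1},\dots,Y_{s_k}$ by an independent uniform priority order. By \eqref{eq:prefix}, their relative order differs from that of $X_{s_1},\dots,X_{s_k}$ with probability at most $\binom k2 2\eta\le k^2\eta$.

\smallskip\noindent\emph{Step 4: comparison with independent copies.} Given $X$, the $Y_{s_j}$ are independent with laws $\mu_{I_j}$. For $j=2,\dots,k$ in turn, replace $\mu_{I_j}$ by $\mu_{I_1}$. With the other values and the priorities fixed, the relative order depends only on which of at most $k$ intervals contains the $j$-th value. The probability of each interval changes by at most $2\kappa(I_1,I_j)$, so the law of the order moves by at most $k\,\kappa(I_1,I_j)$. After the last replacement the values are independent and identically distributed, and their order is uniform. By \eqref{eq:kappa}, the replacements cost at most $k^2\eta$ on average over $X$. Adding the error from Step 3 completes the proof.\qed
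\end{proof}

\subsection{The Equivalence with One-Way Functions}
The two lemmas combine into our main result.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item One-way functions exist.
\item For all polynomials $k\ge2$ and $p\ge1$ there is a ranking task with lists $x_1\prec\dots\prec x_{k(n)}$ on which the ranking produced by any small scorer has distance at most $1/p(n)$ from a uniform permutation, for all large $n$.
\item There are a ranking task and a polynomial $p$ such that every small scorer fails to represent the order on the sampled list with probability at least $1/p(n)$, for all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Let $h$ be the least power of two with $h\ge nk^4p^2$, and apply Lemma~\ref{lem:construction} with $N=(k+1)h$. The new task has the same comparator and outputs $x_j=y_{s_j}$, with independent uniform $s_j\in I_j$. These vectors are again independent given $q$.

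Let $g$ be a small scorer and let $\rho$ be an independent uniform permutation of $[N]$. Let $X_s$ consist of $g(y_s)$ followed by $\rho(s)$, both written in binary with fixed length. The $X_s$ are distinct and have polynomial length $m$. The relative order of the $X_{s_j}$ is the ranking produced by $g$. The law of $\rho$ on $S$ depends only on $|S|$, so Lemma~\ref{lem:construction} shows that $X$ is $\nu$-spreadable with negligible $\nu$. By Lemma~\ref{lem:spread}, the distance from uniform is
\[
O\Big(\frac{k^2\log n}{\sqrt h}\Big)=O\Big(\frac{\log n}{p\sqrt n}\Big),
\]
which is below $1/p$ for large $n$.

(b)$\Rightarrow$(c). Take $k=2$ and $p=4$.

(c)$\Rightarrow$(a). Suppose that there are no one-way functions, and fix a task and a polynomial $p$. Put $T=4k^2p$. Apply (F2), with error at most $1/(4pT)$, to the map from the sampler's coins to $q$. On input $x$, our scorer reads the prefix $q$, runs $V$ on it $T$ times independently, and feeds the results to the sampler. This gives $T$ reference lists. The score $g(x)$ is the number of their entries $z$ with $x\succeq z$. The same coins are used for every input, so documents of one query meet the same references, and $x_i\succeq x_j$ implies $g(x_i)\ge g(x_j)$.

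It remains to bound the probability that $x_i\succ x_j$ but $g(x_i)=g(x_j)$. Suppose first that $V$ samples exactly. Given $q$ and $x_j$, the vector $x_i$ and the $i$-th entries of the reference lists are independent and identically distributed. In the event considered, no reference satisfies $x_i\succeq z\succ x_j$. So among those of the $T+1$ vectors that lie strictly above $x_j$, the vector $x_i$ is the unique lowest. By symmetry this has probability at most $1/(T+1)$.

With the actual $V$, the total failure probability is at most $k^2/(T+1)+T/(4pT)<1/p$ for infinitely many $n$. Fixing the best coins gives a small deterministic scorer, so (c) is false.\qed
\end{proof}

In (b), assign any relevance labels to the true positions $1,\dots,k$. Then every ranking metric with values in $[0,1]$ is, in expectation, within $1/p$ of its value for a random shuffle. This holds regardless of the loss, the optimizer and the amount of training data.

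The comparator can even be given constant depth. Append to each feature vector the values of all gates of the circuit that tests validity. Validity then becomes a conjunction of local checks, and the remaining comparisons have constant depth with unbounded fan-in. The appended bits are efficiently computable from the original vector, so Lemma~\ref{lem:construction} is unaffected.

\subsection{Other Ways to Guarantee Transitivity}
One might hope for a different architecture that is transitive for all weights and avoids this loss. Call a small randomized circuit a \emph{transitive learner} if, for every input and all coins, it outputs a network that is a comparator on $\{0,1\}^d$. We give the learner a full description $\sigma$ of the task, from which it can generate its own labeled data.

\begin{theorem}\label{thm:learner}
Suppose that one-way functions exist, and let $k\ge2$ and $p\ge1$ be polynomials. There are a small network $r_\sigma$ and a small sampler $D_\sigma$, both taking a string $\sigma$ as an additional input, with the following properties.
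\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item For all but a negligible fraction of $\sigma$, the pair $(r_\sigma,D_\sigma)$ is a ranking task with lists $x_1\prec\dots\prec x_k$.
\item Let $L$ be a transitive learner, and let $M$ be a small circuit that maps permutations to $[0,1]$. Choose $\sigma$ uniformly and rank a fresh list from $D_\sigma$ with $L(\sigma)$. For all large $n$, the expectation of $M$ on this ranking is within $1/p(n)$ of its expectation on a uniform permutation.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the task from Theorem~\ref{thm:main}(b), with a separate string $\sigma_e$ for each committed bit $e$, and let $\sigma$ be their concatenation. A uniform $\sigma_e$ has the form $G(u)\oplus G(u')$ with probability at most $2^{-\ell}$. This proves (i).

For (ii) we make the commitments equivocal, as in \cite{dio}. In a second experiment, choose independent uniform seeds $u_e^0,u_e^1$, set $\sigma_e=G(u_e^0)\oplus G(u_e^1)$, and let the sampler use $u_e^b$ when bit $e$ has content $b$. The other seed occurs only inside $\sigma_e$, through $G$. By (F1), the joint distribution of $\sigma$ and the list is indistinguishable from the original one. The expectation of $M$ therefore changes negligibly.

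In the second experiment, commitment $e$ equals $G(u_e^0)$ whatever its content. Hence $(\sigma,y_S)$ is a fixed function of all the seeds and of the disclosure of $S$, which is independent of them. Its law depends only on $|S|$. Moreover, $L(\sigma)$ is still a comparator. Let $X_s$ be the number of points of the cube that it places strictly below $y_s$, written with $d$ bits and followed by $\rho(s)$ as before. This sequence is $0$-spreadable. Lemma~\ref{lem:spread} does not require $X$ to be efficiently computable, and shows that the ranking has distance $O(\log n/(p\sqrt n))$ from uniform.\qed
\end{proof}

\section{Convex Feature Spaces}\label{sec:convex}
Let $\F\subset\mathbb R^d$ be a nonempty bounded polytope given by rational inequalities, and let the network $r$ be a comparator on $\F$. Let $B\ge d$ bound the total size of both descriptions. We write $t_+=\max(t,0)$ and $\med$ for the median of three numbers. If $a\le b$, then $\med(a,z,b)=a+(z-a)_+-(z-b)_+$.

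Axiom (III) concerns only signs. For networks it implies a statement about magnitudes.

\begin{lemma}\label{lem:robust}
There is $\Lambda=2^{O(dB)}$, $\Lambda\ge1$, such that for all $x,y,a,b\in\F$,
\[
r(x,y)\le\Lambda\big(r(x,a)_++\|a-b\|_1+r(b,y)_+\big).
\]
\end{lemma}
\begin{proof}
Denote the expression in parentheses by $\Phi$. If $\Phi=0$, then $y\succeq b=a\succeq x$, so $r(x,y)\le0$.

Fix the active units in the three copies of $r$, and the signs of $r(x,a)$, $r(b,y)$ and all $a_i-b_i$. The corresponding weak inequalities define a polytope in $\F^4$ on which $\Phi$ and $r(x,y)$ are affine, and these polytopes cover $\F^4$. By \eqref{eq:bits}, the inequalities can be written with integer coefficients of absolute value $2^{O(B)}$. By Cramer's rule, each vertex has coordinates whose numerators and common denominator are $2^{O(dB)}$. At a vertex, $|r(x,y)|\le2^{O(dB)}$, and either $\Phi=0$ or $\Phi\ge2^{-O(dB)}$. So $r(x,y)\le\Lambda\Phi$ holds at all vertices, and by convexity everywhere.\qed
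\end{proof}

This allows us to compute a score by bisection along a segment, although the order may oscillate exponentially often along it.

\begin{theorem}\label{thm:convex}
For every $\varepsilon\in(0,1)$ there is a network $g$ of size polynomial in $B$ and $\log(1/\varepsilon)$ such that, for all $x,y\in\F$,
\[
r(x,y)\ge\varepsilon\ \Rightarrow\ g(x)>g(y).
\]
For every integer $\beta\ge0$ there is a network of size polynomial in $B$ and $\beta$ that represents the order exactly on $\F\cap2^{-\beta}\mathbb Z^d$.
\end{theorem}
\begin{proof}
\emph{The segment.} The sets $\{x\in\F:x\succeq y\}$ are compact, nonempty and nested. Hence there is a greatest element $b^*$, and likewise a least element $a^*$. Choose a power of two $\delta$ with $\varepsilon/(8\Lambda)\le\delta<\varepsilon/(4\Lambda)$. Write $a^*$ and $b^*$ as convex combinations of at most $d+1$ vertices of $\F$ and round the coefficients. This gives rational points $a,b\in\F$ of polynomial size within $\ell_1$-distance $\delta$ of $a^*$ and $b^*$, respectively. Let $\gamma(t)=(1-t)a+tb$, and let $T\ge1$ be the least integer with $2^{-T}\|a-b\|_1\le\delta$. Then $T=O(dB+\log(1/\varepsilon))$.

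\smallskip\noindent\emph{The score.} A binary word $w$ specifies a dyadic interval $D_w\subseteq[0,1]$ of length $2^{-|w|}$, with left half $D_{w0}$ and right half $D_{w1}$. Let $c_w$ be the image of its midpoint under $\gamma$, and put $z_w(x)=r(x,c_w)/\delta$. Define $g_w=0$ for $|w|=T$, and for shorter words
\[
g_w=\med\Big(\frac{g_{w0}-2}3,\ z_w,\ \frac{g_{w1}+2}3\Big).
\]
By induction, $|g_w|\le1$, the first argument lies in $[-1,-\frac13]$, and the last lies in $[\frac13,1]$. In particular $g_w$ has the sign of $z_w$ for $|w|<T$. Let $g$ be the function of the empty word.

\smallskip\noindent\emph{Correctness.} Fix $x,y$ with $r(x,y)\ge\varepsilon$. Let $\bar\gamma$ agree with $\gamma$, except that $\bar\gamma(0)=a^*$ and $\bar\gamma(1)=b^*$. Say that $w$ \emph{encloses} the pair if $D_w=[s,t]$ and $\bar\gamma(t)\succeq x\succ y\succeq\bar\gamma(s)$. The empty word does so. We show by downward induction on $|w|$ that $g_w(x)>g_w(y)$ whenever $w$ encloses the pair.

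No word of length $T$ encloses it, for Lemma~\ref{lem:robust}, applied with $\bar\gamma(t)$ and $\bar\gamma(s)$, would give $r(x,y)\le3\Lambda\delta<\varepsilon$. If $|w|<T$, the lemma with both auxiliary points equal to $c_w$ gives
\[
\varepsilon\le\Lambda\delta\big(z_w(x)_++(-z_w(y))_+\big).
\]
So $z_w(x)>1$ or $z_w(y)<-1$. The cases are symmetric, and we treat the first. Then $g_w(x)=(g_{w1}(x)+2)/3>0$. If $z_w(y)\le0$, then $g_w(y)\le0$ and we are done. Otherwise $w1$ encloses the pair, and $g_w(y)\le(g_{w1}(y)+2)/3<g_w(x)$.

\smallskip\noindent\emph{Size.} The recursion has exponentially many nodes, but a network needs to follow only one branch. Put $t_0=\frac12$ and, for $j=0,\dots,T-1$,
\[
\zeta_j=r(x,\gamma(t_j))/\delta,\qquad t_{j+1}=t_j+2^{-j-2}\med(-1,3\zeta_j,1).
\]
Then put $v_T=0$ and, going backwards,
\[
v_j=\med\Big(\frac{v_{j+1}-2}3,\ \zeta_j,\ \frac{v_{j+1}+2}3\Big)\in[-1,1].
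\]
This is a network of polynomial size, made of $T$ copies of $r$ and $O(T)$ further units. We claim that $v_j=g_w(x)$ whenever $|w|=j$ and $t_j$ is the midpoint of $D_w$. This is clear for $j=T$. For $j<T$, if $|\zeta_j|\le\frac13$, both sides equal $\zeta_j$, whatever happens at later stages. If $\zeta_j>\frac13$, then $t_{j+1}$ is the midpoint of $D_{w1}$, and by induction both sides equal $\min(\zeta_j,(g_{w1}(x)+2)/3)$. The case $\zeta_j<-\frac13$ is symmetric. Thus $v_0=g(x)$.

\smallskip\noindent\emph{The grid.} By \eqref{eq:bits}, nonzero values of $|r|$ on pairs of grid points are at least $\varepsilon=2^{-B-\beta}$. Carry out the construction for this $\varepsilon$. The points $c_w$ have polynomial size, so there is a power of two $\delta'\le\delta$ of polynomial size such that, for grid points $x$, each nonzero $|r(x,c_w)|$ is at least $\delta'$. Divide by $\delta'$ instead of $\delta$ in $z_w$ and $\zeta_j$. The arguments above remain valid, so strict comparisons are preserved. On the grid, $z_w$ is now either zero or at least $1$ in absolute value. Hence $g(x)$ depends only on the signs of the $r(x,c_w)$, and tied points receive equal scores.\qed
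\end{proof}

Taking $\beta=0$ shows that the orders of Theorem~\ref{thm:main}(b) with $p\ge3$ have no small transitive extension from the Boolean cube to $[0,1]^d$. Finally, the margin in Theorem~\ref{thm:convex} cannot be dropped. The reason is that two fractions can be compared by cross-multiplication, whereas a scorer has to divide.

\begin{theorem}\label{thm:exact}
For every $n\ge1$ there is a network with $O(n)$ units and size polynomial in $n$ that is a comparator on the interval $[0,2^{n+1}-1]$, such that every scoring network representing its order on that interval has size at least $2^n-1$.
\end{theorem}
\begin{proof}
Let $K=2^n$ and $\theta(x)=(1-2\dist(x-\frac12,2\mathbb Z))_+$. This function has a triangular \emph{tooth} of height $1$ on $[2j-2,2j-1]$ for each $j\in[K]$, and vanishes between the teeth. It needs only $O(n)$ units. Indeed, start from $u=|x-\frac12|$ and apply $u\mapsto|u-2^i|$ for $i=n,\dots,1$. This preserves the distance to $2\mathbb Z$ and ends in $[0,2]$, where that distance is $1-|u-1|$.

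Put $e_n=x$ and, for $i=n-1,\dots,0$,
\[
\beta_i(x)=\med(0,\ e_{i+1}-2^{i+1}+1,\ 1),\qquad e_i=e_{i+1}-2^{i+1}\beta_i(x).
\]
On tooth $j$, the $\beta_i$ are the binary digits of $j-1$. For $t\in[0,1]$ let $P(t,y)=t+\sum_i2^i\min(t,\beta_i(y))$. Then $P(t,y)\ge t$, $P(0,y)=0$, and $P(t,y)=jt$ for $y$ in tooth $j$. Define
\[
r(x,y)=P(\theta(x),y)-P(\theta(y),x),
\]
and let $U=\theta/j$ on tooth $j$ and $U=0$ elsewhere. Then $r(x,y)$ has the sign of $U(x)-U(y)$. If $\theta(x),\theta(y)>0$, this is cross-multiplication, and otherwise it follows from the first two properties of $P$. So $r$ is a comparator.

Let a network $g$ of size $B'$, with product of denominators $Q$, represent this order. It is piecewise linear and strictly increasing on $[0,\frac12]$, so its right derivative $\lambda$ at $0$ is positive. For $t\in[0,\frac12]$ we have $U(2j-2+t)=U(t/j)$, and thus $g(2j-2+t)=g(t/j)$. The right derivative of $g$ at $2j-2$ is therefore $\lambda/j$. By \eqref{eq:bits}, $Q\lambda/j$ is an integer for every $j\in[K]$, and $Q\lambda\le2^{B'}$. Hence $2^{B'}\ge\lcm(1,\dots,K)\ge2^{K-1}$, where the last inequality is classical \cite{farhi}.\qed
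\end{proof}

\section{Discussion and Conclusions}\label{sec:conclusion}
The cost of ranking by scores depends on where transitivity holds. If a ReLU network is transitive on a whole convex polytope, a DirectRanker of polynomial size reproduces it on all inputs of polynomial precision. In this sense the architecture of \cite{koeppel} is complete. If transitivity holds only on discrete features, a pairwise model can be perfect while every efficient score is at chance level, and such tasks exist exactly if one-way functions do. Listwise training of a score cannot close this gap. Nor can another efficiently trained architecture close it in general while keeping the guarantee of transitivity.

The results have clear limits. The hard orders are cryptographic, and we make no claim that they resemble benchmark data. The distance from chance can be made smaller than any prescribed inverse polynomial, but we have not shown that it can be negligible for a single task. The converse in Theorem~\ref{thm:main} uses the independence of documents given the query. Theorem~\ref{thm:convex} bounds the size of a scorer and gives no efficient way to find it, because the construction uses extreme points of the order. Theorem~\ref{thm:exact} counts bits, and does not bound the number of units with arbitrary real weights. It would be interesting to know whether a gap between comparing and scoring, even a polynomial one, arises for naturally occurring relevance orders.

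\end{document}
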